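# Prediction Concatenation Has a Critical Width in Deep Forest

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Forest (DF) appends the prediction of each layer to the input of the next, an operation called prediction concatenation (PreConc). In the version studied by Lyu, He and Zhou [1], a layer averages $M$ fully grown trees, each tree sees a fraction $p$ of the sample, and the appended predictions are in-sample. We ask what this cascade converges to as layers are added. For bounded integer labels, we compute its exact large-sample risk at every depth and width. We do so for greedy CARTs in a high-dimensional model and for centered trees in any fixed dimension $d\ge2$. The answer has a phase transition in $pM$. When $pM$ is small, the risk stays of order $1/M$ at all depths. When $pM>(1-p^2)/(2-p)$, depth undoes the averaging and the output freezes at a single label. As $M\to\infty$ with $pM$ fixed, the rescaled risk obeys a scalar recursion, which stays bounded exactly when $pM<1/2$.

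## 1 Introduction

Random forest (RF) [2] averages randomized trees, and Deep Forest [3] stacks such forests through PreConc. The width of an RF is harmless: its expected squared error decreases with $M$ and reaches its limit at rate $1/M$ [4]. Lyu et al. [1] argue that a second layer improves this rate to $1/M^2$. Their Algorithm 1 grows each tree on $a_n$ of the $n$ samples and appends the forest's prediction at each training point. Its default is $a_n=n/k$, whereas their theorem assumes $a_n\log n/n\to0$.

However, a fully grown tree returns the own label of every point it was grown on. With $p=a_n/n$, the new feature of a training point therefore contains about $pM$ copies of its label, and that of a test point contains none. Each layer adds more copies, but it also blurs the old ones with the sampling noise of $M$ trees. This raises a question: *which effect wins as the cascade deepens, and how does the answer depend on the width?*

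**Contributions.** Throughout, the sample size tends to infinity first.

- We reduce a deep forest of any depth and width to an explicit finite recursion that gives its exact limiting risk. The reduction covers fully grown greedy CARTs that reuse the same labels in every layer.
- We prove that the cascade has two phases. Narrow cascades are stable uniformly in depth. In wide ones the output converges to a label, and for fair binary labels the risk converges to that of one tree.
- We solve the regime $M\asymp1/p$, where the critical value is $pM=1/2$. We also show that two layers already have risk of constant order when $M\asymp1/p^2$.

**Organization.** Section 2 reviews earlier work, and Sections 3 and 4 give the definitions. Section 5 states the reduction, Section 6 the phase transition, and Section 7 an example. Section 8 concludes. Full proofs are in the appendix.

## 2 Related work

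Probst and Boulesteix [5] and Mattei and Garreau [6] show that averaging more exchangeable predictors cannot increase the expected squared loss. Lin and Jeon [7] view forests as nearest neighbor rules. Coleman et al. [8] observe that, under regularity conditions, one fully grown tree behaves like a draw from the conditional label distribution. We need a joint form of this property, over all trees and all training points, with features that depend on the labels. Chetverikov et al. [9] prove that one-layer bootstrap forests of deep trees are inconsistent with a single covariate, a case that our assumptions exclude.

For deep forests, Lyu et al. [10] give a margin bound. Arnould et al. [11] obtain tight bounds for a stack of two centered trees on chessboard data, and regard stacks of CARTs as out of reach. The closest work is [1], which treats two layers of CARTs with Gaussian noise, a vanishing subsampling rate and an unverified decoupling assumption. Our hypotheses differ, so we do not formally contradict its theorem. We know of no earlier formula for the risk at arbitrary depth.

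It is well known that in-sample predictions can mislead a second learner. For this reason stacking [12] and the original DF [3] use cross-validation, and Prokhorenkova et al. [13] study a related shift in boosting. Our contribution is the exact size of the effect and its threshold. The recursion is in the spirit of density evolution [14], and one of its two derivations uses local weak convergence [15].

## 3 Setting and notations

**Setting.** The pairs $(\boldsymbol x_i,y_i)$, $i\le n$, and the test pair $(\boldsymbol x,y)$ are i.i.d. Labels lie in $\mathcal Y=\{0,1,\dots,b\}$, which covers binary labels and bounded responses recorded with finite precision. The law $\mu_{\boldsymbol x}$ of $y$ given $\boldsymbol x$ has full support and mean $f(\boldsymbol x)$. The risk is $R(h)=\mathbb E(h(\boldsymbol x)-f(\boldsymbol x))^2$, averaged over all randomness. We write $|\cdot|$ for the Euclidean norm and $\varphi$ for the standard normal density.

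**Trees and forests.** Every tree is grown until each leaf holds one point, and it returns that point's label. We consider two kinds.

A *CART* maximizes the *gain*, the decrease in the sum of squared errors, over a list of candidate features. Thresholds are midpoints of consecutive observed values. Ties go to the earliest candidate and then to the smallest threshold.

A *centered tree* recursively halves each box along an independent, uniformly chosen coordinate. A query moves to the half on its own side of the cut, unless that half contains no sample point, in which case it takes the other half.

## 4 Deep forest

### 4.1 The cascade

We use Algorithm 1 of [1] with $L$ layers. Put $h_0\equiv0$. Layer $\ell$ grows $M$ trees on the data
$$\big([\boldsymbol x_i,h_{\ell-1}(\boldsymbol x_i)],\,y_i\big),\qquad i\le n.$$
Each tree uses its own uniform subsample of size $a_n$, drawn without replacement, where $a_n/n\to p\in(0,1)$. The prediction $h_\ell(\boldsymbol x)$ is the average of the trees at $[\boldsymbol x,h_{\ell-1}(\boldsymbol x)]$. It lies in $\mathcal U=\{0,1/M,\dots,b\}$.

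### 4.2 The label chains

Fix a law $\mu$ on $\mathcal Y$ with full support, mean $f$ and variance $\sigma^2$, and let $q=1-p$. Draw $y\sim\mu$ and put $U_0=V_0=0$. Write $\pi_\ell(\cdot|u)$ for the law of $y$ given $U_\ell=u$, and $\phi_\ell(u)$ for its mean.

- **Training chain.** Given $y$ and the past, $U_\ell$ is the average of $M$ independent votes. Each vote is a copy of $y$ with probability $p$, and otherwise a draw from $\pi_{\ell-1}(\cdot|U_{\ell-1})$.
- **Test chain.** Given the past, $V_\ell$ is the average of $M$ independent draws from $\pi_{\ell-1}(\cdot|V_{\ell-1})$.

By induction, $(y,U_\ell)$ has full support on $\mathcal Y\times\mathcal U$ for $\ell\ge1$, so both chains are well defined. Set
$$\mathcal R_L(\mu)=\mathbb E(V_L-f)^2=\mathbb E\big(\phi_{L-1}(V_{L-1})-f\big)^2+\frac1M\,\mathbb E\operatorname{Var}\pi_{L-1}(\cdot|V_{L-1}).\tag{1}$$
In particular, $\mathcal R_1=\sigma^2/M$.

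## 5 Properties of prediction concatenation

The label chains describe the cascade under either of the following assumptions.

**Assumption 1 (CARTs).** *The input is $\boldsymbol x=(\boldsymbol z,\boldsymbol\zeta)$, and the following hold.*

1. *The law of $(\boldsymbol z,y)$ is fixed and finitely supported. The function $f=\sum_jf_j(z^{(j)})$ is injective on the support of $\boldsymbol z$.*
2. *The vector $\boldsymbol\zeta$ is uniform on $[0,1]^d$ and independent of $(\boldsymbol z,y)$.*
3. *The candidates at a node are the coordinates of $\boldsymbol z$, the new feature, and $m$ coordinates of $\boldsymbol\zeta$ drawn without replacement. As $n\to\infty$, we have $m\to\infty$, $\log m=o(n)$ and $n^2m/d\to0$.*

For example, one may take $d=n^5$ and the usual $m=\lceil\sqrt d\rceil$. The new feature is always a candidate in [1, Appendix B.1] as well. Here the informative coordinates, if there are any, receive the same treatment.

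**Assumption 2 (Centered trees).** *The dimension $d\ge2$ is fixed, $\boldsymbol x$ is uniform on $[0,1]^d$, and $\boldsymbol x\mapsto\mu_{\boldsymbol x}$ is continuous. The trees are centered trees on $[0,1]^d\times[0,b]$.*

**Theorem 1 (Exact risk).** *Fix $L$ and $M$. Under Assumption 1 for all but finitely many $p$, and under Assumption 2 for every $p$,*
$$\lim_{n\to\infty}R(h_L)=\mathbb E_{\boldsymbol x}\,\mathcal R_L(\mu_{\boldsymbol x}).$$
*Moreover, given $\boldsymbol z$ in the first case and $\boldsymbol x$ in the second, $h_L(\boldsymbol x)$ converges in law to $V_L$.*

*Proof sketch.* A CART first separates all values of $\boldsymbol z$ and of the new feature. It then nearly sorts the labels using $o(n)$ further splits, which forces it to return an almost uniform sample of them. Centered trees instead have cells of very different shapes, so they consult disjoint sets of neighbors. □

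**Remark 1.** The first step resembles the priority of the new feature in [1, Proposition 1]. Here the priority holds even when $f$ is constant, because the new feature carries the training labels.

## 6 Deep forest has a critical width

We now fix $\mu$ and study $\mathcal R_L$. The relevant parameter is $pM$, the mean number of trees in a layer that see a given sample.

**Theorem 2 (Two phases).**

1. *There are $\kappa_0,C>0$, depending only on $b$ and $\min\mu$, such that $pM\le\kappa_0$ implies*
$$\sup_{L\ge1}|M\mathcal R_L-\sigma^2|\le C\,pM.$$
2. *If $pM>(1-p^2)/(2-p)$, then almost surely $V_L$ is eventually constant and equal to a label. Hence*
$$\lim_{L\to\infty}\mathcal R_L\ge\min_{k\in\mathcal Y}(k-f)^2.$$
*For fair binary labels the limit is $\sigma^2$, the risk of a single tree.*

*Proof sketch.* In the first phase, a sub-Gaussian bound on $\sqrt M(\pi_\ell-\mu)$ reproduces itself from layer to layer. In the second, the training error contracts geometrically, so the labels become absorbing states of the test chain. □

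The threshold in part 2 tends to $1/2$ as $p\to0$. The next result shows that this value is sharp when the width tends to infinity before the depth.

**Theorem 3 (Critical regime).** *Let $M\to\infty$ and $pM\to\kappa\in(0,\infty)$. For every fixed $L$, we have $M\mathcal R_L\to\sigma^2w_L$, where*
$$w_1=1,\qquad w_{\ell+1}=w_\ell+2\kappa-1+\frac{(1-\kappa)^2}{w_\ell}.\tag{2}$$
*The sequence $(w_L)$ is strictly increasing, and as $L\to\infty$,*
$$w_L\sim\begin{cases}(1-\kappa)^2/(1-2\kappa),&\kappa<1/2,\\ \sqrt{L/2},&\kappa=1/2,\\ (2\kappa-1)L,&\kappa>1/2.\end{cases}$$

*Proof sketch.* At scale $M^{-1/2}$, both chains become Gaussian and $\phi_\ell$ becomes linear. □

**Remark 2.** Recursion (2) does not depend on the label distribution. In this regime every added layer increases the risk, and the cascade is worse than one layer of $LM$ trees by the factor $Lw_L$. Since $\mathcal R_L\sim p\sigma^2w_L/\kappa$ and $w_2=1+\kappa^2$, the best width in this regime for two layers is $M=1/p$. If $w_L$ is replaced by its limit, the best width is $1/(3p)$.

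**Theorem 4 (Two wide layers).** *Let $M\to\infty$ and $p^2M\to s\in(0,\infty)$. Put $\epsilon=(y-f)/\sigma$ and let $Z$ be standard normal. Then*
$$\frac{\mathcal R_2}{\sigma^2}\to\rho(s)=\mathbb E\,\eta_s(Z)^2>0,\qquad\text{where }\ \eta_s(t)=\frac{\mathbb E[\epsilon\,\varphi(t-\sqrt s\,\epsilon)]}{\mathbb E\,\varphi(t-\sqrt s\,\epsilon)}.$$
*For $\mu=\mathrm{Bin}(b,1/2)$, we have $\rho(s)\to s/(1+s)^2$ as $b\to\infty$.*

*Proof sketch.* The second layer learns to recover $\epsilon$ from $\sqrt s\,\epsilon+Z$. At a test point it receives $Z$ alone. □

**Remark 3.** With nearly Gaussian noise and $M\approx1/p^2$, the risk of the first layer vanishes as $p\to0$. The second layer raises it to about $\sigma^2/4$.

## 7 An exact example

Let the labels be fair coins independent of the input, and let $S_M$ be a sum of $M$ independent fair signs. Equation (1) and Lemma 5 below give
$$\frac{\mathcal R_2}{\sigma^2}=\frac1M+\Big(1-\frac1M\Big)\mathbb E\tanh^2(S_M\operatorname{artanh}p).$$
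Here $\phi_1$ is strictly increasing, so for $L=2$ no value of $p$ is exceptional in Theorem 1. The table gives the risk divided by $\sigma^2$ at $p=1/3$. Its entries come from the formula, without simulation.

| $M$ | 1 | 2 | 3 | 5 | 7 | $\infty$ |
|---|---|---|---|---|---|---|
| Two layers of $M$ trees | 1 | 0.590 | 0.490 | 0.451 | 0.461 | 1 |
| One layer of $2M$ trees | 0.5 | 0.250 | 0.167 | 0.100 | 0.071 | 0 |

At this subsampling rate, Theorem 2 gives $\mathcal R_L\to\sigma^2$ for every $M\ge2$.

## 8 Conclusion

With in-sample PreConc, the number of trees that see each sample decides whether a deep cascade continues to average. Widths used in practice lie far above the threshold, which supports the use of cross-validation in the original DF.

Some cases remain open. For $\kappa_0<pM<1/2$, we prove stability only in the iterated limit of Theorem 3, and not uniformly in depth. Theorem 1 gives no rate in $n$. It also does not cover continuous labels, CARTs in fixed dimension, or CARTs that examine every feature at each node.

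## A Proofs

We use the local limit theorem [16, Chapter VII] in the following form. Let $S$ be a sum of $M$ i.i.d. variables on $\mathcal Y$ with mean $\theta$, variance $\tau^2$ and all atoms at least $c>0$. Then, uniformly over integers $k$ and over such laws,
$$\tau\sqrt M\Pr[S=k]=\varphi\Big(\frac{k-M\theta}{\tau\sqrt M}\Big)+o(1).\tag{3}$$

We begin with three lemmas.

**Lemma 5 (Posterior update).** *In step $\ell$ of the training chain, let $\pi=\pi_{\ell-1}(\cdot|U_{\ell-1})$, let $N_k$ count the votes equal to $k$, and put $D=N-M\pi$. The law $\tilde\pi$ of $y$ given $(U_{\ell-1},N)$ satisfies*
$$\tilde\pi_k\propto\pi_k\Big(1+\frac p{q\pi_k}\Big)^{N_k},\qquad\pi_\ell(\cdot|U_\ell)=\mathbb E[\tilde\pi\mid U_\ell].$$
*If $p\le1/2$ and $\min\pi\ge c$, then, with a constant depending only on $b$ and $c$,*
$$\tilde\pi=\pi+pD+O(p^2M+p^2|D|^2).\tag{4}$$

*Proof.* The first two statements are Bayes' rule and the tower property. The logarithm of the factor multiplying $\pi_k$ is $pM+pD_k/\pi_k+O(p^2M)$. If $p|D|+p^2M\le1$, expand the exponential and use $\sum_kD_k=0$. Otherwise (4) is trivial. □

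Note that
$$\sum_kk(\pi_k+pD_k)=pM\,U_\ell+(1-pM)\,\phi_{\ell-1}(U_{\ell-1}).\tag{5}$$

Under Assumption 1, run the chains with $\mu=\mu_{\boldsymbol z}$. Call a possible value of $(\boldsymbol z,U_\ell)$ a *type*.

**Lemma 6 (Types can be separated).** *For all but finitely many $p$, the following holds for each $\ell<L$. Every box containing at least two types has an axis-aligned split whose two sides have different conditional means of $y$.*

*Proof.* There are finitely many sets of types and splits. Each difference of means is a rational function of $p$ without poles on $[0,1)$. It therefore suffices to find, in each box, a difference that is not identically zero. At $p=0$, the variables $y,U_1,U_2,\dots$ are independent given $\boldsymbol z$.

Suppose the box contains several values of $\boldsymbol z$, and take $p=0$. We argue as in [17]. If every split on $\boldsymbol z$ had equal means, then within the box $y$ would be uncorrelated with every $f_j(z^{(j)})$. This would give $\operatorname{Var}f=\operatorname{Cov}(y,f)=0$, contradicting injectivity.

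Suppose the box contains one value of $\boldsymbol z$, and let $p\to0$ with $M$ fixed. The variable $\phi_{\ell-1}(U_{\ell-1})-f$ is centered and $O(p)$. Conditioning on $U_\ell$ changes the law of $U_{\ell-1}$ by $O(p)$. Hence (4) and (5) give
$$\phi_\ell(u)=f+pM(u-f)+O(p^2).$$
This is strictly increasing in $u$ for small $p>0$, so any split on $u$ works. □

**Lemma 7 (A CART samples its labels).** *Grow a CART on $r_0$ points with fixed labels of empirical law $\hat\pi$. Suppose the candidates at each node are at least $m/2$ i.i.d. uniform features that occur at no other node. Given the tree, let $\nu$ be the law of its output at an independent uniform point. As $r_0,m\to\infty$, we have $\nu-\hat\pi\to0$ in probability, uniformly in the labels.*

*Proof.* Condition on the within-node ranks of all candidates, and denote conditional means by bars. The ranks determine the points in each node and are independent of the order statistics.

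Suppose a child receives $k$ of its parent's $r$ points. The probability $\theta$ of entering it is distributed as the average of the $k$th and $(k+1)$th of $r$ uniform order statistics, independently over parents. Thus
$$\bar\theta=\frac{k+1/2}{r+1},\qquad\operatorname{Var}\theta\le\frac{\bar\theta(1-\bar\theta)}{r+2},\qquad\mathbb E\theta^2\le\bar\theta\,\frac{k+2}{r+2}.\tag{6}$$

*Variance.* Let $\alpha$ be the probability of returning a given label from a node of size $r$. Then $\alpha=\theta\alpha_1+(1-\theta)\alpha_2$, where $\theta,\alpha_1,\alpha_2$ are independent. Therefore
$$\operatorname{Var}\alpha=\mathbb E\theta^2\operatorname{Var}\alpha_1+\mathbb E(1-\theta)^2\operatorname{Var}\alpha_2+(\bar\alpha_1-\bar\alpha_2)^2\operatorname{Var}\theta.$$
Induction with (6) gives $\operatorname{Var}\alpha\le\bar\alpha(1-\bar\alpha)/(r+2)$. Hence $\nu-\bar\nu\to0$.

*Mean.* By (6) and telescoping, a node of size $k$ is reached with mean probability at most $(k+1/2)/r_0$. Choose a most frequent label in each node, and call the points with other labels its *minority*. Suppose some pruning of the tree has $J$ leaves with $e$ minority points in total. Apply the bound to these leaves and to the singleton leaves of the minority points. For every label $y$, this gives
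$$\bar\nu(y)\le\hat\pi(y)+(J+3e)/r_0.$$
Both $\bar\nu$ and $\hat\pi$ sum to one, so it suffices to find a pruning with $(J+e)/r_0$ arbitrarily small.

Fix $\varepsilon\in(0,1)$ and an integer $k\ge1$. Put $\varepsilon'=\varepsilon/(b+1)$ and $K=\lceil2k/\varepsilon'\rceil$. Call a node *active* if it has more than $K$ points and its minority fraction is at least $\varepsilon$.

An active node has two labels of frequency at least $\varepsilon'$, and one of them is at least $1/2$ away from the node mean. With probability at least $(\varepsilon'/2)^k$, the first $k$ points along a given candidate all have that label. Splitting them off has gain at least $k/4$. So an active node has gain at least $k/4$ with probability $1-o(1)$. All gains sum to at most $r_0b^2/4$, so there are at most $r_0b^2/k+o_P(r_0)$ active nodes.

Prune at the first inactive node on each path. The resulting leaves with more than $K$ points contain at most $\varepsilon r_0$ minority points.

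At a node with at most $K$ points, every ordering occurs among the candidates with probability $1-o(1)$. The split is then the best of all bipartitions. In an impure node, such a bipartition $(A,B)$ has different means and never separates equal labels. Indeed, suppose $y$ occurs on both sides, with $|y-\bar y_B|\le|y-\bar y_A|$. Then $y\ne\bar y_A$, and moving one copy from $A$ to $B$ changes the sum of squares by
$$\frac{|B|}{|B|+1}(y-\bar y_B)^2-\frac{|A|}{|A|-1}(y-\bar y_A)^2<0.$$
Thus all but $o_P(r_0)$ of the small leaves can be expanded into at most $b+1$ pure nodes each. We obtain
$$J\le(b+1)b^2r_0/k+o_P(r_0),\qquad e\le\varepsilon r_0+o_P(r_0).$$
Let $k\to\infty$ and $\varepsilon\to0$. □

### A.1 Proof of Theorem 1

Predictions are bounded, so it suffices to prove convergence in law.

#### CARTs

**Step 1: removing shared candidates.** The cascade has $T=LM(a_n-1)$ internal nodes. Number them in order of processing, and draw their lists of $m$ coordinates in advance. Call an entry *shared* if it occurs in another list, and let $s_t$ be the shared fraction of list $t$. Then
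$$\mathbb E\sum_ts_t\le T^2m/d\to0.$$
We may therefore condition on unordered lists with $\sum_ts_t=o(1)$.

Consider the algorithm that ignores shared entries. Its history before node $t$ is independent of all $m$ data columns in list $t$. These columns are i.i.d. and listed in random order, so the best of them is shared with probability $s_t$. The two algorithms therefore agree with probability $1-o(1)$. We work with the modified one, in which every node has at least $m/2$ columns of its own.

**Step 2: one tree.** Take $p$ as in Lemma 6. Assume inductively that:

- the empirical law of $(\boldsymbol z_i,h_{\ell-1}(\boldsymbol x_i),y_i)$ converges in probability to the law of $(\boldsymbol z,U_{\ell-1},y)$;
- the test pair $(\boldsymbol z,h_{\ell-1}(\boldsymbol x))$ converges in law to $(\boldsymbol z,V_{\ell-1})$.

Both statements hold for $\ell=1$. The first also holds within each subsample of layer $\ell$.

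Consider a node formed by all subsample points whose types lie in a box containing several types. By Lemma 6, with probability $1-o(1)$ some split on $\boldsymbol z$ or on the new feature has gain at least $cn$.

A column of $\boldsymbol\zeta$ orders the node's $r$ points uniformly at random. A cut after $k$ points has gain at most $2S_k^2/\min(k,r-k)$, where $S_k$ is the partial sum of the centered labels. By Hoeffding's inequality for sampling without replacement, this exceeds $t$ with probability at most $2e^{-t/b^2}$. All such gains are therefore $O_P(\log(nm))=o_P(n)$.

Hence, with probability $1-o(1)$, the tree begins by separating all types. Each resulting node has order $n$ points and can be split only on $\boldsymbol\zeta$. By Lemma 7, the output law of the tree for type $(\boldsymbol z,u)$ tends to $\pi_{\ell-1}(\cdot|u)$.

**Step 3: one layer.** Condition on the types, labels, subsamples and trees of layer $\ell$. A tree returns $y_i$ at each point $i$ of its subsample. At every other point, including the test point, the coordinates used by that tree are still independent and uniform. Different trees use different coordinates. All these outputs are thus conditionally independent, with the laws found in Step 2.

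The subsamples are independent of the past. The empirical law of the membership patterns therefore tends to $\mathrm{Bernoulli}(p)^{\otimes M}$, independently of type and label. The law of large numbers completes the induction.

#### Centered trees

Fix the test point $\boldsymbol x$ and a large $K$, and put $k=\lfloor\log_2(n/K)\rfloor$. Constants below do not depend on $n$ or $K$.

**Step 1: cells.** Take tree $j$ of layer $\ell$, a point $v\in[0,1]^d$ and a value $u\in\mathcal U$, with $u=0$ if $\ell=1$. Follow the boxes containing $(v,u)$ until $k$ cuts have been made on raw coordinates. Let the *cell* $C_{\ell ju}(v)$ be the projection of the last box to $[0,1]^d$. For fixed $(\ell,j,u)$, the cells partition the cube and have volume $2^{-k}\in[K/n,2K/n)$.

For $v$ independent of the tree, the diameter of the cell tends to zero in probability. With probability $1-o(1)$, the box contains no value of $\mathcal U$ other than $u$.

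The number of cuts along the first coordinate is $\mathrm{Bin}(k,1/d)$, whose largest atom tends to zero because $d\ge2$. Paths in different trees use independent cuts. Paths with different $u$ in one tree share only $O_P(1)$ cuts. Two cells whose counts differ by $r$ overlap in at most a fraction $2^{-r}$ of their volume. Thus, in the exploration below, cells with different $(\ell,j,u)$ overlap in volume $o_P(1/n)$.

**Step 2: exploration.** Put $S_L=\{\boldsymbol x\}$. For $v\in S_\ell$, let $\Gamma_{\ell ju}(v)$ be the set of training points other than $v$ in $C_{\ell ju}(v)$. Let $S_{\ell-1}$ be the union of $S_\ell$ and all these sets.

The set $S_\ell$ has size $O_P(1)$ and is independent of the cuts of layer $\ell$. Given the exploration so far, the undiscovered points are i.i.d. uniform outside the explored cells.

We claim that, with probability $1-o(1)$, the sets $\Gamma_{\ell ju}(v)$ of layer $\ell$ are disjoint from each other and from $S_\ell$. For distinct $v,v'\in S_\ell$, the relation $v'\in C_{\ell ju}(v)$ is symmetric. We may thus assume that $v'$ was discovered no earlier than $v$, in a cell $C'$ of a higher layer. The region $C'\cap C_{\ell ju}(v)$ has volume $o_P(1/n)$ and does not depend on the position of $v'$, so the relation has probability $o(1)$. It follows that the cells of different points with the same $(j,u)$ are disjoint. All other overlaps have volume $o_P(1/n)$, so they contain no undiscovered point with probability $1-o(1)$. This proves the claim.

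The number of new points in each cell is conditionally binomial, with mean in $[K-o_P(1),2K+o_P(1)]$. Outside an event of probability $(CK)^Le^{-cK}+o(1)$, every $\Gamma$ therefore has between $K/2$ and $4K$ points, and $|S_0|\le(CK)^L$.

**Step 3: labels.** Condition on all positions and cuts. At a total variation cost of $o(1)$, we may take the labels and subsample indicators of the training points in $S_0$ to be independent, with laws $\mu_{\boldsymbol x}$ and $\mathrm{Bernoulli}(p)$.

Put $\hat h_0=0$. For $v\in S_\ell$ and $u=\hat h_{\ell-1}(v)$, call $v'\in\Gamma_{\ell ju}(v)$ *eligible* if it belongs to subsample $j$ of layer $\ell$ and $\hat h_{\ell-1}(v')=u$. The descent rule orders the points $(v',u)$ by preference, and this order depends only on $u$, the positions and the cuts. Define vote $j$ to be:

- the label of $v$, if $v$ is in subsample $j$;
- otherwise, the label of the first eligible point;
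- if there is none, an independent draw from $\pi_{\ell-1}(\cdot|u)$.

Let $\hat h_\ell(v)$ be the average vote. By disjointness and induction, the pairs $(y_v,\hat h_\ell(v))$, $v\in S_\ell$, are independent. They have the law of $(y,U_\ell)$ at training points, while $\hat h_\ell(\boldsymbol x)$ has the law of $V_\ell$. Indeed, the first eligible point has label law exactly $\pi_{\ell-1}(\cdot|u)$.

Each vote uses the third option with probability at most $e^{-cK}$. If no vote does, then $\hat h_\ell=h_\ell$ on $S_\ell$ for all $\ell$. The laws of $h_L(\boldsymbol x)$ and $V_L$ thus differ by at most $(CK)^Le^{-cK}+o(1)$ in total variation. Let $n\to\infty$ and then $K\to\infty$. □

### A.2 Proof of Theorem 2

**Part 1.** Put $\kappa=pM$, $g_\ell(u)=\pi_\ell(\cdot|u)-\mu$ and $G_\ell=\sqrt M|g_\ell|$. The constants $c,C$ depend only on $b$ and $\min\mu$. For small $\kappa$, we prove by induction that
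$$\sup_u|g_\ell(u)|\le\tfrac14\min\mu,\qquad\mathbb E\exp\big(G_\ell(U_\ell)^2/\kappa\big)\le2.\tag{7}$$
This is clear for $\ell=0$. Assume it for $\ell-1$, and write $g=g_{\ell-1}(U_{\ell-1})$, $G=\sqrt M|g|$ and $\pi=\mu+g$. Note that $\mathbb Eg=0$.

*Likelihood ratios.* Fix a vector $N$ of vote counts and put $t=|N-M\mu|/\sqrt M\le2\sqrt M$. Define
$$\Lambda_0=\prod_k\Big(\frac{\pi_k}{\mu_k}\Big)^{N_k},\qquad\Lambda_1=\prod_k\Big(\frac{p\mathbb 1(y=k)+q\pi_k}{\mu_k}\Big)^{N_k}.$$
Until (9), expectations are over $(y,U_{\ell-1})$ with $N$ fixed. The bounds $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$ give
$$-CG^2\le\log\Lambda_0-\sum_k(N_k-M\mu_k)\frac{g_k}{\mu_k}\le0,\qquad\Big|\log\frac{\Lambda_1}{\Lambda_0}\Big|\le C\kappa\min\Big(1,\frac{1+t+G}{\sqrt M}\Big).\tag{8}$$
Jensen's inequality gives $\mathbb E\Lambda_0\ge c$. The second bound in (8) gives $\mathbb E\Lambda_1\ge c\,\mathbb E\Lambda_0$.

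Let $\mathbb E^*$ denote expectation with weight $\Lambda_0/\mathbb E\Lambda_0$. By Jensen's inequality, (7) and (8),
$$\exp\Big(\frac{\mathbb E^*G^2}{2\kappa}\Big)\le C\,\mathbb E\exp\Big(\frac{G^2}{2\kappa}+CtG\Big)\le Ce^{C\kappa t^2}.$$
So $\mathbb E^*G^2\le C\kappa(1+\kappa t^2)$. If $\kappa t^2\ge1$, this gives $\sqrt M|\mathbb E^*g|\le C\kappa t$. If $\kappa t^2<1$, we use $\mathbb Eg=0$ and (7) instead:
$$\sqrt M|\mathbb E^*g|\le C\,\mathbb E\big[G|\Lambda_0-1|\big]\le C\,\mathbb E\big[G(tG+G^2)e^{CtG}\big]\le C\kappa(1+t).$$

Let $\delta_y$ be the point mass at $y$. By Bayes' rule,
$$\Pr[y=\cdot\mid N]-\mu=\frac{\mathbb E[(\delta_y-\mu)\Lambda_1]}{\mathbb E\Lambda_1}.$$
Since $\mathbb E[(\delta_y-\mu)\Lambda_0]=\mathbb E[g\Lambda_0]$, the second bound in (8) yields
$$\sqrt M\,\big|\Pr[y=\cdot\mid N]-\mu\big|\le C\sqrt M|\mathbb E^*g|+C\kappa(1+t+\mathbb E^*G)\le C\kappa(1+t).\tag{9}$$

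*Closing the induction.* Now let $N$ be the random count vector of the training chain, and put $\bar t(u)=\mathbb E[t\mid U_\ell=u]$. Averaging (9) gives
$$G_\ell(u)\le C\kappa(1+\bar t(u)).\tag{10}$$
Thus $|g_\ell|\le C\kappa$. Moreover,
$$t\le\frac{|N-\mathbb E[N\mid y,U_{\ell-1}]|}{\sqrt M}+G+2\kappa.$$
Hoeffding's inequality and (7) give $\mathbb Ee^{ct^2}\le2$, and Jensen's inequality gives $\mathbb Ee^{c\bar t(U_\ell)^2}\le2$. Together with (10), this proves (7) for $\ell$ when $\kappa$ is small.

*The test chain.* Let $P_0$ be the law of $M$ i.i.d. votes from $\mu$. The training law of the counts has density $\mathbb E\Lambda_1\ge c$ with respect to $P_0$. Hence $\mathbb E_{P_0}e^{c\bar t^2}\le C$.

Apply the inequality $\mathbb E_QF\le\mathrm{KL}(Q\|P_0)+\log\mathbb E_{P_0}e^F$ with $Q=\pi_{\ell-1}(\cdot|V_{\ell-1})^{\otimes M}$ and $F=c\bar t^2$. Since $\mathrm{KL}(Q\|P_0)\le CG_{\ell-1}(V_{\ell-1})^2$, we get
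$$\mathbb E[\bar t(V_\ell)^2\mid V_{\ell-1}]\le C\big(1+G_{\ell-1}(V_{\ell-1})^2\big).$$
By (10), the numbers $\gamma_\ell=\mathbb EG_\ell(V_\ell)^2$ satisfy $\gamma_\ell\le C\kappa^2(1+\gamma_{\ell-1})$, with $\gamma_0=0$. So $\sup_\ell\gamma_\ell\le C\kappa^2$ for small $\kappa$. Finally, (1) gives
$$|M\mathcal R_L-\sigma^2|\le C\gamma_{L-1}+C\sqrt{\gamma_{L-1}/M}\le C\kappa.$$

**Part 2.** Given $U_{\ell-1}$, the label $y$ and the votes that are not copies are i.i.d., with some variance $v$. For two different votes $Y,Y'$, we therefore have, conditionally,
$$\mathbb E(Y-y)^2=2qv,\qquad\mathbb E(Y-y)(Y'-y)=q^2v.$$
With $\lambda=q^2+(1-p^2)/M$, it follows that
$$\mathbb E(U_\ell-y)^2=\lambda\,\mathbb E\operatorname{Var}(y\mid U_{\ell-1}).$$
Since $\mathbb E\operatorname{Var}(y\mid U_\ell)\le\mathbb E(U_\ell-y)^2$, we obtain $\mathbb E(U_\ell-y)^2\le\lambda^\ell\sigma^2$. The hypothesis says exactly that $\lambda<1$.

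Now $\Pr[U_\ell\ne y]\le M^2\sigma^2\lambda^\ell$, so $1-\pi_\ell(k|k)=O(\lambda^\ell)$ for every label $k$. The events $\{V_\ell\in\mathcal Y,\ V_{\ell+1}\ne V_\ell\}$ thus have summable probabilities, and only finitely many of them occur.

From any state, all $M$ draws agree with probability at least $(b+1)^{-M}$. Hence $V_\ell\in\mathcal Y$ infinitely often, and so $V_\ell$ is eventually a constant label. Bounded convergence gives the statements about the risk. □

### A.3 Proof of Theorem 3

Keep the notation $G_\ell$, and put
$$\hat U_\ell=\frac{\sqrt M(U_\ell-f)}\sigma,\qquad A_\ell=\frac{\sqrt M(\phi_\ell(U_\ell)-f)}\sigma,\qquad\beta_\ell=\frac{w_\ell-1+\kappa}{w_\ell}.$$
Recursion (2) reads $w_{\ell+1}=1+\beta_\ell^2w_\ell$. We show by induction that all moments of $G_\ell(U_\ell)$ are bounded in $M$, and that $A_\ell$ converges in law to $\mathcal N(0,w_{\ell+1}-1)$. Both statements are trivial for $\ell=0$.

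Assume them for $\ell-1$. The event $G_{\ell-1}(U_{\ell-1})>M^{1/4}$ has probability smaller than every power of $1/M$, so it is negligible in all the estimates below. Outside this event, (4) applies. The variable $|D|/\sqrt M$ has bounded moments, so Lemma 5 bounds the moments of $G_\ell(U_\ell)$. With (5), it also gives
$$A_\ell=\kappa\hat U_\ell+(1-\kappa)\,\mathbb E[A_{\ell-1}\mid U_\ell]+o_P(1).$$

Outside the same event, (3) gives, uniformly over the possible values $t$,
$$\sigma\sqrt M\Pr[\hat U_\ell=t\mid y,U_{\ell-1}]=\varphi(t-A_{\ell-1})+o(1).$$
Hence $\hat U_\ell$ converges in law to $\mathcal N(0,w_\ell)$. Also, with $A\sim\mathcal N(0,w_\ell-1)$ and uniformly for bounded $t$,
$$\mathbb E[A_{\ell-1}\mid\hat U_\ell=t]=\frac{\mathbb E[A\,\varphi(t-A)]}{\mathbb E\,\varphi(t-A)}+o(1)=\frac{w_\ell-1}{w_\ell}\,t+o(1).$$
Therefore
$$A_\ell=\beta_\ell\hat U_\ell+o_P(1),\tag{11}$$
which completes the induction.

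The first $L$ steps of the test chain have the law of the training chain conditioned on no vote being a copy. That event has probability $q^{ML}\to e^{-\kappa L}>0$. The moment bounds and (11) thus hold for the test chain too. By the central limit theorem and induction, $\sqrt M(V_\ell-f)/\sigma$ converges in law to $\mathcal N(0,w_\ell)$. Equation (1) and uniform integrability then give $M\mathcal R_L\to\sigma^2(w_L-1)+\sigma^2$.

It remains to analyze (2). If $\kappa<1/2$, the map in (2) is strictly increasing on $[1,\infty)$. Its only fixed point is $(1-\kappa)^2/(1-2\kappa)>1$, so $w_L$ increases to that point. If $\kappa\ge1/2$, all increments are positive and there is no fixed point, so $w_L\to\infty$. Then $w_{L+1}-w_L\to2\kappa-1$, and for $\kappa=1/2$ we have $w_{L+1}^2-w_L^2\to1/2$. □

### A.4 Proof of Theorem 4

Given $y$, the first-layer votes have mean $f+p\sigma\epsilon$ and variance $\sigma^2+o(1)$. By (3),
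$$\sigma\sqrt M\Pr[\hat U_1=t\mid y]=\varphi(t-\sqrt s\,\epsilon)+o(1).$$
Bayes' rule gives $\phi_1(f+\sigma t/\sqrt M)=f+\sigma\eta_s(t)+o(1)$, uniformly for bounded $t$. The variable $\sqrt M(V_1-f)/\sigma$ converges in law to $Z$, and $\phi_1$ is bounded. So (1) gives the stated limit. It is positive because $\eta_s'$ equals $\sqrt s$ times a nonzero posterior variance.

For binomial labels, $\epsilon$ converges in law to a standard normal variable as $b\to\infty$. Thus $\eta_s(t)\to\sqrt s\,t/(1+s)$ for each $t$. Weighting by $\varphi(t-\sqrt s\,\epsilon)$ can only decrease the mean of $(t-\sqrt s\,\epsilon)^2$, because the weight is a decreasing function of that quantity. Hence $|t-\sqrt s\,\eta_s(t)|^2\le t^2+s$ for every $b$. Dominated convergence gives $\rho(s)\to s/(1+s)^2$. □
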